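# The Price of Polynomial Time in Pooled Inverse Optimization: Nearly Tight Sample Bounds for Vertex Recovery in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooled inverse optimization estimates the optimal vertex of a linear program from repeated noisy observations of it. We ask how close an efficient estimator can come to the best possible one. The cost vector and the noise are standard Gaussian, and the feasible set is a polytope of diameter at most one in $\mathbb R^n$. We construct polytopes on which the Bayes rule recovers the vertex from $K$ observations, while efficient estimators need about $K^2\min\{n,K\}$. For estimators that access the polytope only through polynomially many forward solves, this bound is unconditional and holds up to polylogarithmic factors, once $n$ exceeds a power of $\log K$. For polynomial-time estimators that read the constraints, it holds up to an arbitrarily small power of $K$ when $n$ is a fixed power of $K$, assuming injective one-way functions of logarithmic depth. We also prove a matching upper bound. On every polytope of diameter at most one, a polynomial-time estimator with $O(K^2\min\{n,K\}\log 2K)$ observations comes within any fixed $\varepsilon$ of the Bayes success probability at $K$. Uniformly over the dimension, the price of efficiency is therefore cubic in the sample size.

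## 1. Introduction

Inverse optimization uses observed decisions to learn about the objective that produced them (Ahuja and Orlin 2001). Ahmadi, Ganjkhanloo, and Ghobadi (2026) consider a single linear program whose solution is observed $K$ times with noise. For a generic cost, the solution is a vertex $z_0$, and the data say nothing about the cost beyond the cone of objectives for which $z_0$ is optimal. The natural goal is thus to recover $z_0$ exactly, since this also gives the cone.

Their method, two-stage pooled inverse optimization (PIO), projects the sample mean onto the boundary of the feasible set and rounds it to a vertex. With unit-variance noise in $\mathbb R^n$, the rounding fails with probability at most $16n/(Kr^2)$, where $r$ is the smallest normalized slack of a constraint inactive at $z_0$. This bound need not reflect the difficulty of the problem: one redundant inequality can make $r$ arbitrarily small. In their experiments with Gaussian costs and $K=1000$, the method recovers no vertex at $n\ge500$. One may hope for a better second stage that succeeds as soon as the data determine the vertex.

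This paper determines how much of that hope can be realized under Gaussian costs and noise. Our benchmark is the Bayes rule for the given polytope. If that rule needs $K$ observations on a polytope of unit diameter, then about $K^2\min\{n,K\}$ observations always suffice in polynomial time. In the worst case this cannot be improved, in the two senses described next.

### 1.1. Contributions

**1. An unconditional lower bound.** We construct polytopes of diameter at most one on which $K$ observations determine the vertex with probability near one. Estimators that access them only through polynomially many forward solves need $K^2\min\{n,K\}/\operatorname{polylog}K$ observations, provided $n\ge\operatorname{polylog}K$ (Theorems 1 and 2(i)).

**2. A lower bound for explicit linear programs.** Suppose that injective one-way functions of logarithmic depth exist and that $n$ is a fixed power of $K$. Then the same exponents are necessary for every polynomial-time estimator that is given the constraints (Theorem 2(ii)). This covers two-stage PIO and any efficient replacement for it.

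**3. A matching estimator.** On every polytope of diameter at most one, $O_\varepsilon(K^2\min\{n,K\}\log 2K)$ observations and polynomially many forward solves attain the Bayes success probability at $K$, up to $\varepsilon$ (Theorem 3, Corollary 1). No condition on slacks, degeneracy, or separation of vertices is needed. The proofs are in the electronic companion.

### 1.2. Relevant Literature

The closest work is Ahmadi et al. (2026), whose guarantees hold for more general noise than ours but come with no lower bound. Gupta and Zhang (2022) impute a vertex from noisy samples by mixed-integer programming. Aswani et al. (2018) prove that fitting an inverse optimization model to noisy data is NP-hard in the worst case. That result does not address random costs or the number of observations at which recovery becomes easy.

Cryptographic gaps between statistical and computational sample sizes go back to Decatur et al. (1999) and Servedio (2000). Chandrasekaran and Jordan (2013) study such tradeoffs for Gaussian denoising by relaxing the convex hull of the signal set. Here the convex hull is already tractable. Gupta et al. (2024) prove that posterior sampling is hard by storing the output of a one-way function in the offsets of fine lattices. We use the same device, but we cannot design the prior directly: it must arise from minimizing an isotropic random cost. Our construction also uses the linear encoding of circuits (Valiant 1982) and the reflection technique of Ben-Tal and Nemirovski (2001).

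Our estimator uses the perturbed Fenchel–Young loss of Berthet et al. (2020). Treating gradient noise as the noise of a sampler is a known idea (Mandt et al. 2017), and our convergence analysis rests on Vempala and Wibisono (2019). Our use of the stability of optima under random costs is in the spirit of isolation lemmas (Beier and Vöcking 2006). Friedlander (2026) quantifies this stability for 0/1 polytopes through the Gaussian width. We know of no earlier matching bounds on the sample cost of efficient vertex recovery.

## 2. Setting: Random Costs and the Bayes Benchmark

Let $\Omega\subset\mathbb R^n$ be a nonempty polytope with vertex set $V$. A *forward solve* at $\theta$ returns the lexicographically smallest minimizer $z(\theta)$ of $\theta^\top x$ over $\Omega$. For $v\in V$, let $\mathcal K(v)$ be the cone of costs for which $v$ is optimal. We write $\gamma$ for the standard Gaussian measure, $g$ for a vector with law $\gamma$, and $\|\cdot\|$ for the Euclidean norm. The Gaussian width of $\Omega$ is $\operatorname{wd}(\Omega):=\mathbb E\max_{x\in\Omega}g^\top x$. The letter $C$ denotes absolute constants.

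**Assumption 1 (Gaussian model).** The cost is $\theta_0\sim\gamma$, the decision is $z_0=z(\theta_0)$, and the observations are $x^k=z_0+\xi^k$. The noise vectors $\xi^k\sim\gamma$ are independent of each other and of $\theta_0$.

This assumption holds throughout. It is also the model of the linear scaling study of Ahmadi et al. (2026). Our benchmark is
$$
p^*(\Omega,K):=\sup_{\hat z}\ \mathbb P\bigl(\hat z(x^1,\dots,x^K)=z_0\bigr),
$$
where the estimators know $\Omega$ and have unlimited computing time.

Unit noise and unit diameter are normalizations. With noise variance $\sigma^2$ per coordinate and diameter $D$, a sample size $K$ enters only through $KD^2/\sigma^2$.

We consider two kinds of efficient estimator. An *oracle estimator* learns about $\Omega$ only through forward solves, and we count those solves. A *polynomial-time estimator* receives rational inequalities for $\Omega$. It is a randomized algorithm that runs in time polynomial in their encoding length and in the number of observations, which it reads to polynomially many bits.

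## 3. Lower Bounds

### 3.1. Formulation and Size

We hide the input of a function in short coordinates of the optimal vertex and display its output in long ones.

**Definition 1.** An *$\ell$-relaxation* of $f:\{0,1\}^d\to\{0,1\}^{d_1}$ is a rational polytope $Q\subseteq[0,1]^d\times[0,1]^{d_2}$, with $d\le\ell$ and $d_1\le d_2\le\ell$, such that for every $u^*\in\{0,1\}^d$:

(a) exactly one point $(u,w)\in Q$ has $u=u^*$;

(b) $|w_o-f_o(u^*)|\le\ell\,\|u-u^*\|_1$ for all $(u,w)\in Q$ and all $o\le d_1$.

Fix integers with $\ell^{14}\le n\le K\le2^\ell$. Let $B$ be the largest power of $4$ with $\ell^5B\le n$. Let $M=2^I$ be the largest power of $2$ with $\ell^4M^2B\le K$. Put
$$
M_i:=\frac M{2^i},\qquad \rho:=\frac{\ell^2}{MB},\qquad \omega:=\frac{3\ell^{11}}{MB},\qquad D:=\ell M\sqrt B .
$$

We create $B$ gadgets for each output bit, and write $o(j)$ for the output bit of gadget $j$. Gadget $j$ has a variable $y_j=a_{j,0}$ and auxiliary variables $a_{j,1},\dots,a_{j,I}$. With the abbreviation $q_j:=\sum_{i=1}^I(2M_ia_{j,i}+M_i^2)$, the constraints are
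$$
\begin{aligned}
&(u,w)\in Q,\qquad |h|\le1+\rho\textstyle\sum_j(M^2-q_j),&&\text{(1a)}\\
&|y_j|\le M-1,\qquad |a_{j,i-1}|\le a_{j,i}+M_i\ \ (1\le i\le I),\qquad |a_{j,I}|\le1-w_{o(j)}\quad\text{for all }j.&&\text{(1b)}
\end{aligned}
$$
For a small $\eta>0$, with $a=(a_{j,i})_{i\ge1}$, the feasible set is
$$
\Omega:=\bigl\{(y,\,h,\,\omega u,\,\eta w,\,\eta a)/D\ :\ \text{(1a) and (1b) hold}\bigr\}. \tag{2}
$$

The signs of the random cost on $u$ select an input $u^*$. Each $y_j$ then moves along a polygonal parabola whose corners lie at even or odd integers, according to one bit of $f(u^*)$. Switching the parity moves $y_j$ by one unit but changes the optimal cost by only about $\rho$. Hence $u$ still controls the parities after it is shrunk by the factor $\omega$. Most gadgets end at an endpoint of their range and display nothing. Having $B$ copies lets the parabolas be very flat while a few gadgets remain in the interior.

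Ignoring powers of $\ell$, reading $y$ takes $D^2\approx K$ observations. Reading $u$ takes $(D/\omega)^2\approx M^4B^3\approx nK^2$.

**Theorem 1 (Embedding an inversion problem).** *Let $\ell$ exceed an absolute constant, let $\ell^{14}\le n\le K\le2^\ell$, and let $Q$ be an $\ell$-relaxation of an injective function $f$. For all sufficiently small $\eta$, the polytope (2) has at most $n$ variables and diameter at most one, and the following hold.*

*(i) $p^*(\Omega,K)\ge1-C/\ell$.*

*(ii) Let $K'\le nK^2/\ell^{40}$ and let $u^*$ be uniform on $\{0,1\}^d$. From $f(u^*)$ and the numerical parameters alone, one can generate $K'$ vectors in time polynomial in $K$ with the following property. If an estimator recovers $z_0$ from $K'$ observations with probability $p$, then on the generated vectors the $u$-block of its output equals $\omega u^*/D$ with probability at least $p-C/\ell$.*

*A suitable $\eta$ and the inequalities of $\Omega$ can be computed in time polynomial in $n$ and the encoding length of $Q$.*

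### 3.2. What Efficient Estimators Cannot Recover

Only the second part of the next theorem uses the following assumption.

**Assumption 2 (One-way functions).** There are injective functions $f^{(d)}$ on $\{0,1\}^d$, computed by circuits of fan-in two, polynomial size, and depth $O(\log d)$, that are hard to invert: for uniform $u$, every polynomial-size circuit family recovers $u$ from $f^{(d)}(u)$ with probability tending to zero.

For example, this holds if discrete logarithms modulo some sequence of primes, one of each length, are hard for circuits. With precomputed squares, modular exponentiation is an iterated product and has logarithmic depth (Beame et al. 1986).

**Theorem 2 (Lower bounds).** *All polytopes below have diameter at most one and at most $n$ variables.*

*(i) (Oracle estimators.) For $\ell,n,K$ as in Theorem 1, there is a finite family of polytopes, each with $p^*(\Omega,K)\ge1-C/\ell$, with the following property. Every oracle estimator that uses at most $2^{\ell/2}$ forward solves and at most $nK^2/\ell^{40}$ observations succeeds with probability at most $C/\ell$ on some member of the family.*

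*(ii) (Polynomial-time estimators.) Let Assumption 2 hold, and fix $\lambda\in(0,1]$ and $\delta\in(0,1)$. There is a sequence of instances $(\Omega,K)$, with $K\to\infty$, $n=\lceil K^\lambda\rceil$, and encoding length polynomial in $n$, along which $p^*(\Omega,K)\to1$. Along this sequence, every polynomial-time estimator with at most $(nK^2)^{1-\delta}$ observations succeeds with probability tending to zero.*

Taking $\ell=\lceil\log_2K\rceil^2$ in (i) allows superpolynomially many solves and loses only a polylogarithmic factor. If more than $K$ variables are available, we use only $K$ of them. This gives the bound $K^2\min\{n,K\}$ stated in the introduction.

The theorem also limits what can be learned about the objective. Any cost in the interior of $\mathcal K(z_0)$ yields $z_0$ after one forward solve. Finding even one such cost is therefore as hard as recovering the vertex.

## 4. A Matching Estimator

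### 4.1. Sampling Compatible Costs

For $v\in\Omega$ and $t,\beta>0$, define the smoothed suboptimality of $v$ and its Gibbs measure:
$$
F_v(\theta):=\mathbb E_g\max_{x\in\Omega}(\theta+tg)^\top(v-x),\qquad
\pi_v(d\theta):=\frac{e^{-\beta F_v(\theta)}}{Z_v}\,\gamma(d\theta),
$$
where $Z_v$ is the normalizing constant. The function $F_v$ is convex and nonnegative.

We want to sample from $\pi_{z_0}$ without knowing $z_0$. This is possible because $v$ enters $\nabla F_v$ additively, so the noise in the observations can serve as the noise of a Langevin iteration.

**Proposition 1.** *Let $t\in(0,1]$, $\delta\in(0,1/2]$, $W\ge\operatorname{wd}(\Omega)$, and $\beta W\ge1$. Put $T:=\log(2\beta W/\delta^2)$. Given $\lceil\beta^2T\rceil$ independent draws from $\mathcal N(v,I_n)$, with $v\in\Omega$ unknown, one can generate a vector whose law is within total variation $2\delta$ of $\pi_v$. After averaging the draws, this takes a number of forward solves and other operations polynomial in $n$, $\beta W$, $1/t$, and $1/\delta$.*

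The number of draws has no explicit dependence on $n$. This is what makes the final bound match Theorem 2 in the dimension.

### 4.2. Recovering the Vertex

Fix $K\ge1$, $\varepsilon\in(0,1/10]$, and $W\ge K^{-1/2}$. Put $s:=K^{-1/2}$, let $\varphi$ be the density of $\mathcal N(0,s^2I_n)$, and set
$$
J:=\frac3{\varepsilon^2},\quad \Lambda:=1+2\log J,\quad t:=\frac{\varepsilon s}{2\Lambda W},\quad \beta:=\frac{3\Lambda}{ts},\quad \kappa:=\frac{\varepsilon^2}{40},\quad N:=\Bigl\lceil\frac1{\kappa^2\varepsilon^5}\Bigr\rceil . \tag{3}
$$

**Definition 2 (The estimator).** *Candidates:* run Proposition 1 with $\delta=\varepsilon/N$ on $N$ disjoint batches of observations, and solve the forward problem at each sampled cost. Let $\hat\pi(v)$ be the fraction of these solves that return $v$. Keep the vertices with $\hat\pi(v)\ge\kappa$.

*Selection:* let $\bar x$ be the mean of $K$ further observations. Return a kept vertex $v$ with probability proportional to $\bigl(\hat\pi(v)\varphi(\bar x-v)\bigr)^{1/\varepsilon}$. If no vertex was kept, return any vertex.

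**Theorem 3 (Competing with the Bayes rule).** *The estimator uses at most*
$$
C\varepsilon^{-12}K^2W^2\log(2KW^2)
$$
*observations, and a number of forward solves and other operations polynomial in $n$, $K$, $W$, and $1/\varepsilon$. On every polytope with $\operatorname{wd}(\Omega)\le W$, it returns $z_0$ with probability at least $p^*(\Omega,K)-9\varepsilon$.*

A polytope of unit diameter has width at most $\sqrt n$. If its width is much larger than $\sqrt K$, even the Bayes rule fails. These two facts remove the width from the statement.

**Corollary 1.** *For every $K\ge1$ and $\varepsilon\in(0,1/10]$, there is an oracle estimator that uses at most*
$$
C\varepsilon^{-13}K^2\min\{n,K\}\log(2K)
$$
*observations and $\operatorname{poly}(n,K,1/\varepsilon)$ forward solves and other operations. It returns $z_0$ with probability at least $p^*(\Omega,K)-9\varepsilon$ on every polytope $\Omega\subset\mathbb R^n$ of diameter at most one.*

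**Remark 1 (Finite precision).** Operations above are real arithmetic operations, evaluations of elementary functions, and random draws. If $\Omega$ is given by $m$ rational inequalities, polynomially many bits suffice, at an exponentially small loss in probability. Indeed, $z(\cdot)$ is locally constant outside at most $4^m$ hyperplanes. Every queried cost has an independent isotropic Gaussian component of inverse-polynomial variance, so small rounding errors change a solve only with exponentially small probability. Given the solves, the iteration is linear and rounding errors grow polynomially. The estimator is therefore polynomial-time in the sense of Section 2. Likewise, the generator of Theorem 1(ii) only rounds ratios of Gaussians to integers and adds Gaussian noise, so it can also be run in finite precision.

## 5. Conclusion

In the Gaussian model with unit diameter, whatever success probability the Bayes rule attains from $K$ observations can be approached efficiently from about $K^2\min\{n,K\}$. The exponents are optimal in the worst case over polytopes. This holds unconditionally for oracle estimators, and under Assumption 2 for all polynomial-time estimators.

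Three limitations remain. First, the hard polytopes are synthetic and badly scaled, and structured families may have smaller gaps. The lower bounds concern exact recovery of the vertex and its cone; the sample mean still estimates the decision at rate $\sqrt{n/K}$. Second, the analysis uses the Gaussian form of both the cost and the noise. Third, we have not optimized the powers of $\varepsilon$ and $\ell$ or the running time, and we make no claim that the estimator is practical.

# Electronic Companion

## EC.1. Proofs

We write TV for total variation distance and KL for Kullback–Leibler divergence. The proofs rely on five standard facts.

**(F1)** $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Two Gaussians with covariance $s^2I_n$ and means at distance $r$ have $\mathrm{KL}=r^2/(2s^2)$, and hence $\mathrm{TV}\le r/(2s)$. Their likelihood ratio has second moment $e^{r^2/s^2}$.

**(F2)** For a 1-Lipschitz function of $g$, each one-sided deviation of size $r$ from the mean has probability at most $e^{-r^2/2}$. A standard scalar Gaussian lies in $[-r,r]$ with probability at most $r$, and with probability at least $r/3$ if $r\le1$.

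**(F3)** If $F$ is convex, then $r\mapsto\gamma\{F\le r\}$ is log-concave (Prékopa 1973).

**(F4)** Let $\pi\propto e^{-U}$ on $\mathbb R^n$, where $U$ is smooth and 1-strongly convex with $L$-Lipschitz gradient. Let $0<\tau\le1/(4L^2)$. The laws $\mathcal L_j$ of the iterates $\theta^{j+1}=\theta^j-\tau\nabla U(\theta^j)+\sqrt{2\tau}\,g^j$, with independent $g^j\sim\gamma$, satisfy
$$
\mathrm{KL}(\mathcal L_j\|\pi)\le e^{-\tau j}\,\mathrm{KL}(\mathcal L_0\|\pi)+8\tau nL^2 .
$$
This is Theorem 1 of Vempala and Wibisono (2019), since strong convexity gives their log-Sobolev hypothesis with constant 1.

**(F5)** A polytope given by $m$ rational inequalities has at most $2^m$ vertices. Their encoding lengths are bounded by a fixed polynomial in that of the system (Schrijver 1986, Chapter 10).

For $b\in\{0,1\}$, define
$$
\psi_b(y):=b+\max_{k\in2\mathbb Z+1-b}(2ky-k^2)=b+y^2-\operatorname{dist}(y,\,2\mathbb Z+1-b)^2 .
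$$
This function is even, convex, at least $-1$, and strictly increasing on $[b,\infty)$. Its breakpoints are the integers $k\equiv b\pmod 2$, where its subdifferential is $[2k-2,\,2k+2]$. At odd integers, $\psi_0=\psi_1$.

**Lemma EC.1 (One gadget).** *Drop the index $j$ in (1b), and let $w\in[0,1]$ and $b\in\{0,1\}$.*

*(i) Every solution satisfies $|a_i|\le M_i$, $-1\le q\le M^2$, and $q\ge\psi_b(y)-2b(1-w)$.*

*(ii) Suppose that $w=b$ and that $y$ is an integer with $|y|\le M-1$, odd if $b=1$. Then exactly one solution $(a_1,\dots,a_I)$ has $q=\psi_b(y)$.*

*Proof.* (i) Backward induction from $|a_I|\le1=M_I$ gives $|a_i|\le M_i$. Hence $q\le3\sum_{i\ge1}M_i^2\le M^2$.

For $i<I$ the number $M_i$ is even, so $\psi_b(a+M_i)=\psi_b(a)+2M_ia+M_i^2$. For $|a|\le1$ we have $\psi_b(a+1)=2a+1+2b|a|$. Adding these identities gives
$$
q+2b|a_I|-\psi_b(y)=\sum_{i=1}^I\bigl[\psi_b(a_i+M_i)-\psi_b(|a_{i-1}|)\bigr]. \tag{EC.1}
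$$
Every bracket is nonnegative by (1b), and $|a_I|\le1-w$. This proves the last inequality. Its case $b=0$ gives $q\ge-1$.

(ii) The choice $a_i=|a_{i-1}|-M_i$ satisfies $|a_i|\le M_i$ by forward induction. If $y$ is odd, then $a_0,\dots,a_{I-1}$ are odd, so $|a_{I-1}|=1$ and $a_I=0$. The choice is therefore feasible, and (EC.1) gives $q=\psi_b(y)$.

Conversely, every solution has $b|a_I|=0$, so $q=\psi_b(y)$ forces every bracket to vanish. Since $\psi_b$ is strictly increasing on $[b,\infty)$, this forces $a_i=|a_{i-1}|-M_i$ whenever $|a_{i-1}|\ge b$. That condition is trivial for $b=0$. For $b=1$ it holds inductively, because $a_{i-1}$ is odd. ∎

**Proof of Theorem 1.** *Size.* For large $\ell$, the definitions give $B\ge\ell^8$, $M^2\ge\ell/4\ge64$, and $I\le\ell/2$. They also give
$$
M^4B^3=(M^2B)^2B\ge\frac{nK^2}{64\,\ell^{13}}. \tag{EC.2}
$$
The number of variables is at most $\ell^2B+3\ell\le n$.

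By Lemma EC.1, $\|(w,a)\|\le M\sqrt n$. We require $\eta\le\omega/(Mn)$, so that every feasible point satisfies
$$
\|(\omega u,\eta w,\eta a)\|\le2\omega\sqrt\ell\le\frac{\ell^{12}}{MB}. \tag{EC.3}
$$
Also $\|y\|\le M\sqrt{\ell B}$ and $|h|\le1+\rho\ell B(M^2+1)\le3\ell^3M$. Each of these three bounds is at most $M\sqrt{\ell B}\le D/6$. Hence $\Omega$ has diameter at most one.

*Typical costs.* Write $\theta_j$, $\theta_h$, and $\theta_u$ for the components of $\theta_0$ on $y_j$, $h$, and $u$. Put $c:=\rho|\theta_h|$. Call gadget $j$ *free* if $|\theta_j|\le2cM$, and *central* if $|\theta_j|\le cM$. Let $\mathcal E$ be the event that:

1. $1/\ell\le|\theta_h|\le\ell$, and every entry of $\theta_u$ has absolute value at least $\ell^{-2}$;
2. at most $\ell^5$ gadgets are free;
3. every output bit has a central gadget;
4. no ratio $\theta_j/(2c)$ is an integer.

By (F2), condition 1 fails with probability $O(1/\ell)$. Fix a value of $\theta_h$ that satisfies it, so that $\ell/B\le cM\le\ell^3/B\le1$. The expected number of free gadgets is at most $2\ell^4$, so condition 2 fails with probability at most $2/\ell$. Condition 3 fails with probability at most $\ell e^{-\ell/3}$, and condition 4 holds almost surely. Thus $\mathbb P(\mathcal E)\ge1-C/\ell$.

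*The candidate optimum.* Let $u^*_i:=1$ if the $i$th entry of $\theta_u$ is negative, and $u_i^*:=0$ otherwise. Then $u^*$ is uniform and independent of $\theta_h$ and the $\theta_j$. Let $(u^*,w^*)$ be the point of $Q$ above $u^*$, and put $b_j:=f_{o(j)}(u^*)=w^*_{o(j)}$.

Let $y_j^*$ be the integer of parity $b_j$ nearest to $-\theta_j/(2c)$, clipped to $[-(M-1),M-1]$. Under condition 4, it is the unique minimizer of $\theta_jy+c\,\psi_{b_j}(y)$ on this interval. Denote the minimum by $\phi_j$. Let $a^*$ be given by Lemma EC.1(ii), which applies because the endpoints are odd. Finally put
$$
h^*:=-\operatorname{sign}(\theta_h)\Bigl(1+\rho\sum_j\bigl(M^2-\psi_{b_j}(y_j^*)\bigr)\Bigr).
$$
The point $v^*:=(y^*,h^*,u^*,w^*,a^*)$ satisfies (1), and $|h^*|\ge1$.

We claim that on $\mathcal E$, the point $v^*$ is the unique minimizer over (1) of
$$
\Phi:=\sum_j\theta_jy_j+\theta_hh+\omega\,\theta_u^\top u .
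$$
At any feasible point,
$$
\Phi-\Phi(v^*)=\Bigl[\theta_hh+|\theta_h|\Bigl(1+\rho\sum_j(M^2-q_j)\Bigr)\Bigr]+\sum_j\bigl[\theta_jy_j+cq_j-\phi_j\bigr]+\omega\,\theta_u^\top(u-u^*).
$$
The first bracket is nonnegative by (1a).

Suppose gadget $j$ is not free. Then the same odd endpoint minimizes $\theta_jy+c\,\psi_b(y)$ for both values of $b$, with the same minimum. Since $q_j\ge\psi_0(y_j)$, its bracket is nonnegative.

Suppose gadget $j$ is free. By Lemma EC.1(i) and Definition 1(b), its bracket is at least $-2c\ell\|u-u^*\|_1$.

The last term is at least $\omega\ell^{-2}\|u-u^*\|_1$. Using $c\le\ell^3/(MB)$, we obtain
$$
\Phi-\Phi(v^*)\ge\bigl(\omega\ell^{-2}-2c\ell^6\bigr)\|u-u^*\|_1\ge\frac{\ell^9}{MB}\,\|u-u^*\|_1 .
$$
So every minimizer has $u=u^*$, and hence $w=w^*$. Then $q_j\ge\psi_{b_j}(y_j)$ for all $j$, so all brackets are nonnegative and must vanish. This forces $y=y^*$, then $a=a^*$ by Lemma EC.1(ii), and then $h=h^*$. The claim follows.

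*The remaining costs.* Let (1) have $m$ inequalities. Let $\zeta>0$ be a lower bound on the distance between the parts $(y,h,\omega u)$ of any two vertices of (1) at which these parts differ. By (F5), such a $\zeta$ can be computed in polynomial time.

By (F2) and a union bound, the $\Phi$-values of every such pair differ by more than $\zeta4^{-m}/\ell$, except with probability $1/\ell$. On $\mathcal E$, the unique minimizer $v^*$ is a vertex, and it forms such a pair with every other vertex.

The forward objective, multiplied by $D$, differs from $\Phi$ by at most $\eta M\sqrt n\,\|\theta_0\|$. This is at most $\eta Mn\ell$ except with probability $\ell^{-2}$. We require $\eta\le\zeta4^{-m}/(2Mn\ell^2)$, which is compatible with polynomial encoding length. Then
$$
\mathbb P\bigl(Dz_0=(y^*,h^*,\omega u^*,\eta w^*,\eta a^*)\bigr)\ge1-C/\ell. \tag{EC.4}
$$

*Part (i).* Let $\bar x$ be the mean of $K$ observations. Each coordinate of $D(\bar x-z_0)$ has variance $D^2/K\le\ell^{-2}$. All coordinates are smaller than $1/2$ in absolute value, except with probability $2ne^{-\ell^2/8}\le C/\ell$.

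Suppose that this event, $\mathcal E$, and the event in (EC.4) all occur. Then $D\bar x$ reveals $y^*$ and the sign of $h^*$. A central gadget has $|y_j^*|\le M/2+1<M-1$, and every gadget with $|y_j^*|<M-1$ has $y_j^*\equiv b_j\pmod2$. So $y^*$ determines $f(u^*)$, which determines $u^*$ by injectivity. These data determine all of $v^*$, and hence $z_0$.

*Part (ii).* Given $f(u^*)$, draw $\theta_h$ and the $\theta_j$ and compute $y^*$ and $h^*$. These depend on $u^*$ only through $f(u^*)$. Output $K'$ independent Gaussian vectors with mean $(y^*,h^*,0,0,0)/D$ and identity covariance.

Couple this experiment with the true one so that $u^*$, $\theta_h$, and the $\theta_j$ agree. Condition on a cost $\theta_0$ for which the event in (EC.4) occurs. By (F1), (EC.3), and (EC.2), the two samples are at total variation distance at most
$$
\frac{\sqrt{K'}}2\cdot\frac{\ell^{12}}{MBD}=\frac12\Bigl(\frac{K'\ell^{22}}{M^4B^3}\Bigr)^{1/2}\le4\ell^{-5/2}.
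$$
On that event, the $u$-block of $z_0$ is $\omega u^*/D$. Averaging over $\theta_0$ proves (ii). ∎

**Proof of Theorem 2.** (i) For a permutation $f$ of $\{0,1\}^\ell$, let
$$
Q_f:=\bigl\{(u,w)\in[0,1]^{2\ell}:\ \|w-f(u')\|_\infty\le2\|u-u'\|_1\ \text{ for all }u'\in\{0,1\}^\ell\bigr\}.
$$
This is a polytope, because $\|u-u'\|_1$ is affine in $u$ on the cube. The constraint for $u'$ is vacuous when $\|u-u'\|_1\ge1/2$. It follows that $Q_f$ is an $\ell$-relaxation of $f$. Let $\Omega_f$ be the polytope (2), with one $\eta$ small enough for all $f$.

We show that one evaluation of $f$ suffices to simulate a forward solve on $\Omega_f$. The family is finite, so a single small lexicographic perturbation of the queried cost makes the required answer the unique optimum for every $f$. It is therefore enough to find some optimum.

Let $u'$ be a corner of the cube that minimizes the $u$-part of the cost. Let $i$ index a cost coefficient on $u$ of least absolute value. Take any feasible point and put
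$$
r:=\tfrac12\|w-f(u')\|_\infty\le\min\{\tfrac12,\ \|u-u'\|_1\}.
$$
Replace $u$ by the point at distance $r$ from $u'$ along the edge in direction $i$. The cost does not increase. The point stays feasible, because every other corner is at $\ell_1$-distance at least $1/2$ and $u$ occurs only in $Q_f$. So some optimum has $u$ on this half-edge. The part of $\Omega_f$ above the half-edge depends on $f$ only through $f(u')$, which proves the simulation claim.

Now let $f$ be uniformly random, and let $\bar p$ be the estimator's success probability averaged over $f$. Theorem 1(ii) gives a procedure that finds $u^*$ from $f(u^*)$ with probability at least $\bar p-C/\ell$, using at most $2^{\ell/2}$ evaluations of $f$. Until it is queried, $u^*$ is conditionally uniform on the unqueried points. The procedure thus succeeds with probability at most $(2^{\ell/2}+1)/2^\ell$. Hence $\bar p\le C/\ell$.

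(ii) We may assume that the circuit for $f^{(d)}$ consists of NAND gates and that its outputs are distinct gates. Introduce one variable $w_o\in[0,1]$ per gate, listing the outputs first. If the inputs of gate $o$ are represented by the variables $\chi$ and $\chi'$, impose
$$
\max\{1-\chi,\,1-\chi'\}\le w_o\le\min\{1,\,2-\chi-\chi'\}.
$$
Both bounds equal the NAND value at Boolean inputs, and both are 2-Lipschitz for $\|\cdot\|_\infty$. By induction, the variable of a gate of depth $k$ is within $2^k\|u-u^*\|_\infty$ of that gate's value on $u^*$. The depth is logarithmic, so this defines an $\ell$-relaxation with $\ell=d^{c_1}$, for a fixed integer $c_1$ and all large $d$.

Take $K=\ell^{c_2}$ with an integer $c_2\ge\max\{14/\lambda,\,20/\delta\}$, and $n=\lceil K^\lambda\rceil$. For large $d$ we have $\ell^{14}\le n\le K\le2^\ell$ and $(nK^2)^{1-\delta}\le nK^2/\ell^{40}$. Theorem 1(i) gives $p^*(\Omega,K)\to1$.

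All sizes are polynomial in $d$. By Theorem 1(ii) and Remark 1, a polynomial-time estimator with success probability $p$ yields randomized polynomial-size circuits that invert $f^{(d)}$ with probability at least $p-o(1)$. We fix their random bits by averaging. Assumption 2 then gives $p\to0$. ∎

**Proof of Proposition 1.** For $x,x'\in\Omega$ we have $\operatorname{wd}(\Omega)\ge\mathbb E\max\{g^\top x,g^\top x'\}=\|x-x'\|/\sqrt{2\pi}$. So $\Omega$ has diameter at most $3W$.

The function $F_v$ is a Gaussian convolution, hence smooth, and
$$
\nabla F_v(\theta)=v-\mathbb E\,z(\theta+tg).
$$
By the diameter bound and (F1), this gradient is $3W/(2t)$-Lipschitz. Thus (F4) applies to $U:=\|\theta\|^2/2+\beta F_v$ with $L:=1+2\beta W/t$. Put
$$
\tau:=\frac{\delta^2}{8nL^2},\qquad S:=\lceil T/\tau\rceil,\qquad R:=\Bigl\lceil\frac{9T\beta^2W^2}{\delta^2}\Bigr\rceil,\qquad \varsigma^2:=\frac2{\tau\beta^2}.
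$$
Since $T\ge1$, we have $S\tau\le2T$.

*Splitting the data.* The mean of the given draws has variance at most $1/(\beta^2T)\le\varsigma^2/S$ per coordinate. Add independent noise to obtain $\tilde x\sim\mathcal N(v,\varsigma^2I_n/S)$. Draw independent $e^0,\dots,e^{S-1}\sim\mathcal N(0,\varsigma^2I_n)$, let $\bar e$ be their average, and put $\tilde x^j:=\tilde x+e^j-\bar e$. These vectors are jointly Gaussian and uncorrelated, so they are independent with law $\mathcal N(v,\varsigma^2I_n)$.

*The iteration.* Start from an independent $\theta^0\sim\gamma$. At step $j$, let $\bar z^j$ be the average of $z(\theta^j+tg)$ over $R$ fresh draws of $g$. Set
$$
\theta^{j+1}:=(1-\tau)\theta^j-\tau\beta\,(\tilde x^j-\bar z^j),
$$
and return $\theta^S$.

First replace $\bar z^j$ by its conditional mean. Since $-\tau\beta(\tilde x^j-v)\sim\mathcal N(0,2\tau I_n)$, the result is exactly the iteration of (F4). As $Z_v\le1$,
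$$
\mathrm{KL}(\gamma\|\pi_v)=\beta\,\mathbb E_\gamma F_v+\log Z_v\le\beta\sqrt{1+t^2}\,\operatorname{wd}(\Omega)\le2\beta W .
$$
The last iterate therefore has divergence at most $2\delta^2$ from $\pi_v$, and total variation distance at most $\delta$.

Now compare the two iterations, including the draws of $g$ in both path laws. Given the past and these draws, the two steps are Gaussian with covariance $2\tau I_n$. Their means differ by $\tau\beta$ times the error of $\bar z^j$, whose mean square is at most $9W^2/R$. By the chain rule and (F1), the divergence between the path laws is at most
$$
S\cdot\frac{\tau^2\beta^2}{4\tau}\cdot\frac{9W^2}R\le\frac{\delta^2}2 .
$$
This adds at most $\delta$ in total variation. ∎

The next lemma says that an estimator cannot succeed on many vertices in a small ball.

**Lemma EC.2 (Packing).** *Consider any randomized rule that maps $\bar x\in\mathbb R^n$ to a vertex. Let $p_v$ be the probability that it returns $v$ when $\bar x\sim\mathcal N(v,s^2I_n)$. For every $x\in\mathbb R^n$ and $r>0$,*
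$$
\sum_{v\in V:\ \|v-x\|\le r}p_v^2\le e^{r^2/s^2}.
$$

*Proof.* Let $p'_v$ be the probability of returning $v$ when $\bar x\sim\mathcal N(x,s^2I_n)$. The Cauchy–Schwarz inequality and (F1) give $p_v^2\le p'_v\,e^{\|v-x\|^2/s^2}$. Sum over $v$ and use $\sum_vp_v'\le1$. ∎

**Proof of Theorem 3.** By (3), $\beta=6\Lambda^2KW/\varepsilon$, $N=O(\varepsilon^{-9})$, and $T=O(\log(KW^2/\varepsilon))$. The estimator uses $K+N\lceil\beta^2T\rceil$ observations, which is within the stated bound because $KW^2\ge1$. The operation count follows from Proposition 1. It remains to bound the success probability.

*Step 1: the effect of smoothing.* Let $\mu(v):=\gamma(\mathcal K(v))>0$ be the prior probability of $v\in V$. Put $\Delta(\theta):=F_{z(\theta)}(\theta)\ge0$. Then
$$
F_v(\theta)=\Delta(\theta)+\theta^\top(v-z(\theta)),\qquad \beta\,\mathbb E_\gamma\Delta=\beta\bigl(\sqrt{1+t^2}-1\bigr)\operatorname{wd}(\Omega)\le\tfrac12\beta t^2W\le\varepsilon .
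$$
Define two reduced versions of the prior:
$$
\nu(v):=\int_{\mathcal K(v)}e^{-\beta\Delta}\,d\gamma,\qquad \mu_1(v):=\gamma\bigl(\mathcal K(v)\cap\{\beta\Delta\le1\}\bigr).
$$
Both are at most $\mu(v)$, both have total mass at least $1-\varepsilon$, and $\nu\ge\mu_1/e$. Since $F_v\ge\Delta$ with equality on $\mathcal K(v)$,
$$
\pi_v(\mathcal K(v'))\le\nu(v')/Z_v\quad\text{for all }v'\in V,\qquad\text{with equality for }v'=v. \tag{EC.5}
$$
Next restrict the maximum in $F_v$ to $x\in\{v,z(\theta)\}$, and use $\theta^\top(v-z(\theta))\ge0$. This gives $F_v(\theta)\ge t\|v-z(\theta)\|/\sqrt{2\pi}$. As $\Lambda/\beta=ts/3$,
$$
\beta F_v(\theta)\le\Lambda\quad\Longrightarrow\quad\|z(\theta)-v\|\le s. \tag{EC.6}
$$

*Step 2: heavy vertices are sampled often.* Let $\bar\mu(v):=\sum_{v':\|v'-v\|\le s}\mu(v')$. Call $v$ *heavy* if $\mu_1(v)\ge\bar\mu(v)/J$, and *light* otherwise.

For a heavy $v$, put $G(r):=\gamma\{\beta F_v\le r\}$. Then $G(1)\ge\mu_1(v)\ge\bar\mu(v)/J$, while $G(\Lambda)\le\bar\mu(v)$ by (EC.6). By (F3), the slope of $\log G$ beyond $\Lambda$ is at most $\log J/(\Lambda-1)=1/2$. As $G$ is nondecreasing, $G(r)\le\bar\mu(v)e^{r/2}$ for all $r\ge0$. Therefore
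$$
Z_v=\int_0^\infty e^{-r}G(r)\,dr\le2\bar\mu(v),\qquad \pi_v(\mathcal K(v))=\frac{\nu(v)}{Z_v}\ge\frac1{2eJ}\ge2\kappa. \tag{EC.7}
$$

*Step 3: an ideal selection rule.* Let $\alpha:=1/\varepsilon$. The ideal rule returns $v\in V$ with probability proportional to $(\nu(v)\varphi(\bar x-v))^\alpha$. Let $p_v$ be its success probability given $z_0=v$.

Every probability vector $(\chi_v)$ satisfies $\sum_v\chi_v^\alpha\le(\sum_v\chi_v^{\alpha+1})^{1-1/\alpha}$, by Jensen's inequality with weights $\chi_v$. Hence
$$
\frac{\sum_v\chi_v^{\alpha+1}}{\sum_v\chi_v^\alpha}\ge(\max_v\chi_v)^{1+\varepsilon}\ge\max_v\chi_v-\varepsilon .
$$
Apply this with $\chi_v$ proportional to $\nu(v)\varphi(x-v)$, multiply by $\sum_v\nu(v)\varphi(x-v)$, and integrate over $x$. The sample mean is sufficient, so $p^*(\Omega,K)=\int\max_v\mu(v)\varphi(x-v)\,dx$. We obtain
$$
\sum_v\mu(v)p_v\ge\sum_v\nu(v)p_v\ge\int\max_v\nu(v)\varphi(x-v)\,dx-\varepsilon\ge p^*(\Omega,K)-2\varepsilon .
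$$

Light vertices contribute little to this sum. Exchanging the order of summation and applying Lemma EC.2 with $r=s$ gives $\sum_v\bar\mu(v)p_v^2\le e$. By the Cauchy–Schwarz inequality,
$$
\sum_{v\text{ light}}\mu(v)p_v\le\varepsilon+\Bigl(\sum_{v\text{ light}}\mu_1(v)p_v^2\Bigr)^{1/2}\le\varepsilon+\sqrt{e/J}\le2\varepsilon .
$$
Consequently,
$$
\sum_{v\text{ heavy}}\mu(v)p_v\ge p^*(\Omega,K)-4\varepsilon. \tag{EC.8}
$$

*Step 4: comparison with the ideal rule.* Condition on $z_0=v$ with $v$ heavy. At a cost of $2N\delta=2\varepsilon$ in probability, we may treat the sampled costs as exact independent draws from $\pi_v$. They are independent of $\bar x$. Then
$$
\mathbb E\sum_{v'}\bigl(\hat\pi(v')-\pi_v(\mathcal K(v'))\bigr)^2\le1/N .
$$
By Markov's inequality, with probability at least $1-\varepsilon$ every frequency is within $\kappa\varepsilon^2$ of its mean.

On this event, (EC.7) shows that $v$ is kept and that $\hat\pi(v)\ge(1-\varepsilon^2)\pi_v(\mathcal K(v))$. Every kept $v'$ satisfies $\pi_v(\mathcal K(v'))\ge(1-\varepsilon^2)\hat\pi(v')$. Together with (EC.5), this gives
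$$
\frac{\hat\pi(v')}{\hat\pi(v)}\le(1-\varepsilon^2)^{-2}\,\frac{\nu(v')}{\nu(v)}\qquad\text{for every kept }v'.
$$
For every $\bar x$, the estimator therefore selects $v$ with at least $(1-\varepsilon^2)^{2\alpha}\ge1-2\varepsilon$ times the probability that the ideal rule does.

Its success probability given $z_0=v$ is thus at least $(1-\varepsilon)(1-2\varepsilon)p_v-2\varepsilon\ge p_v-5\varepsilon$. Summing over heavy vertices and using (EC.8) gives $p^*(\Omega,K)-9\varepsilon$. ∎

**Proof of Corollary 1.** Run the estimator with
$$
W^2:=\min\{n,\ 8K+16\log(2/\varepsilon)\}.
$$
The resource bounds follow from Theorem 3. If $p^*(\Omega,K)\le\varepsilon$, the claim about success is trivial. Otherwise it suffices to show that $W_0:=\operatorname{wd}(\Omega)\le W$.

Fix $x_0\in\Omega$ and let $H(\theta):=\max_{x\in\Omega}\theta^\top(x_0-x)$. This function is 1-Lipschitz and has mean $W_0\le\mathbb E\|g\|\le\sqrt n$. On $\mathcal K(v)$ it equals $\theta^\top(x_0-v)$. By (F2),
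$$
\mu(v)\le\gamma\{H\le W_0/2\}+\gamma\{\theta^\top(x_0-v)\ge W_0/2\}\le2e^{-W_0^2/8}.
$$
Let $p_v$ now be the success probabilities of the Bayes rule. The Cauchy–Schwarz inequality and Lemma EC.2 with $x=x_0$ and $r=1$ give
$$
\varepsilon^2<p^*(\Omega,K)^2\le\sum_v\mu(v)p_v^2\le2e^{K-W_0^2/8}.
$$
Hence $W_0^2\le8K+16\log(2/\varepsilon)$, and so $W_0\le W$. ∎
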